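# A One-Path Proof of Near-Optimality for the Maximum Gibbs Error Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Cuong, Lee, Ye, Chai and Chieu that the maximum Gibbs error criterion attains a $1-1/e$ fraction of the optimal policy Gibbs error in Bayesian active learning. The existing argument establishes a diminishing returns inequality and applies it at every node of an optimal policy tree. We replace both steps by a union bound on a single path, the one on which every example receives its most probable label. The proof uses no outside result. We also recover the non-adaptive and batch guarantees, and raise the batch constant from $1-e^{-(e-1)/e}$ to $1-1/e$.

## 1 Introduction

An active learner with a budget of $k$ labels must decide which examples in a pool to spend them on. Cuong et al. [1] measure such a strategy by its *policy Gibbs error*: the probability that a labeling sampled from the prior is wrong on at least one queried example. Their *maximum Gibbs error criterion* (maxGEC) always queries an example on which a labeling sampled from the posterior is most likely to be wrong. Their main theorem [1, Theorem 4] says that this rule is within a factor $1-1/e$ of the best adaptive policy.

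The known proof passes to a deterministic model, identifies maxGEC with greedy version space reduction, and then invokes two results of Golovin and Krause [2]. The first is that version space reduction is adaptive submodular, meaning that the expected gain of a query cannot grow as labels arrive. The second is the general theorem on adaptive greedy policies. Its proof sums the first result over the nodes of the competing tree and ends with the classical greedy recurrence [3].

We keep the recurrence, but need neither the submodularity inequality nor the sum over the competing tree. Suppose that every example has its most probable label with probability at least $1-t$, with equality for some example, and that $k\ge2$ and $kt<1$. Every policy with $k$ queries then has a path of probability at least $1-kt$, so its Gibbs error is at most

$$1-(1-kt)^2\;\le\;k\cdot 2t(1-t).$$

The example attaining equality has Gibbs error at least $2t(1-t)$. Thus a single query already earns a $1/k$ share of the value of any policy, and this is what the recurrence requires.

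We treat all three settings of [1]: non-adaptive, adaptive and batch. The main theorem is proved in Section 3.2, which does not depend on the other two settings. The method also yields two further results. The least confidence criterion attains the factor $1-1/e$ for the same objective. With at least two batches, batch maxGEC attains this factor even against fully adaptive policies.

## 2 Preliminaries

Let $X$ be a finite pool and $\mathcal Y$ a finite set of labels. A probabilistic hypothesis $h$ is drawn from a prior $p_0$ and produces a hidden labeling $Y\in\mathcal Y^X$. Following [1], we also write $p_0$ for the resulting distribution of $Y$. For any distribution $p$ of $Y$ and any $S\subseteq X$, let $p[\mathbf y;S]=\mathbb P[Y(S)=\mathbf y]$.

After observing labels $\mathcal D=(T,\mathbf y_T)$, the learner uses the posterior $p_{\mathcal D}$, the distribution of $Y$ given $Y(T)=\mathbf y_T$. This agrees with updating the prior on hypotheses. In the model of [1], labels of distinct examples are independent given $h$, so for $S$ disjoint from $T$,

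$$\sum_h p_0[h\mid\mathcal D]\,\mathbb P[h(S)=\mathbf y\mid h]=\frac{\mathbb P[Y(T)=\mathbf y_T,\ Y(S)=\mathbf y]}{\mathbb P[Y(T)=\mathbf y_T]}.$$

For a general hypothesis space, the sum is an integral. Hypotheses play no further role, and our results hold for every distribution on $\mathcal Y^X$.

A *policy* is a tree whose internal nodes are examples to query, each with one outgoing edge per label. For $1\le k\le|X|$, let $\Pi_k$ be the set of policies that query $k$ distinct examples on every root-to-leaf path. Each labeling follows exactly one such path $\rho$. We write $p[\rho]$ for the probability that $Y\sim p$ follows $\rho$, and $p_\rho$ for the posterior given the labels on $\rho$. Ties in all selection rules may be broken arbitrarily.

## 3 Near-optimality of the Maximum Gibbs Error Criterion

The Gibbs errors of a policy $\pi$ and of a set $S$ are

$$V_p(\pi)=1-\sum_\rho p[\rho]^2,\qquad \epsilon_p(S)=1-\sum_{\mathbf y}p[\mathbf y;S]^2. \tag{1}$$

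The objective of [1] is $V=V_{p_0}$. We abbreviate $\epsilon_p(\{x\})$ to $\epsilon_p(x)$.

Draw $Y$ and $Y'$ independently from $p$. Say that $\pi$ *separates* them if they follow different paths, and that $S$ separates them if $Y(S)\ne Y'(S)$. The quantities in (1) are the probabilities of these two events. In particular, $\epsilon_p(S)$ is nondecreasing in $S$. It is unchanged by adding an example that is already in $S$ or whose label is known. Hence each greedy choice below, although made among the unused examples, is also a best choice over the whole pool.

We will use the greedy recurrence of [3] in the following form. If $v_0=0$ and $0\le c\le1$, then

$$v_{i+1}-v_i\ge c\,(W-v_i)\ \text{ for } 0\le i<\ell\quad\Longrightarrow\quad v_\ell\ge\bigl(1-(1-c)^\ell\bigr)W. \tag{2}$$

Indeed, the hypothesis says that $W-v_{i+1}\le(1-c)(W-v_i)$.

Our bounds use the constant

$$\gamma_k=1-(1-1/k)^k>1-1/e.$$

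They therefore give the strict inequalities stated in [1] whenever the optimum is positive. When the optimum is zero, both sides of those inequalities vanish, and they must be read as non-strict.

### 3.1 The Non-adaptive Setting

The non-adaptive rule starts from $S_0=\emptyset$ and, without seeing any labels, sets

$$S_{i+1}=S_i\cup\{x\},\qquad\text{where $x$ maximizes }\epsilon_p(S_i\cup\{x\}). \tag{3}$$

Its guarantee [1, Theorem 3] follows from the usual maximum coverage argument, which we include for completeness.

**Theorem 1.** *For every set $S^*$ of $k\ge1$ examples, $\epsilon_p(S_k)\ge\gamma_k\,\epsilon_p(S^*)$.*

*Proof.* Let $v_i=\epsilon_p(S_i)$. By (3), for each $x$ the probability that $x$ separates $Y,Y'$ while $S_i$ does not is at most $v_{i+1}-v_i$. A union bound over $x\in S^*$ gives $\epsilon_p(S^*)\le v_i+k(v_{i+1}-v_i)$. Apply (2) with $c=1/k$ and $\ell=k$. $\square$

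### 3.2 The Adaptive Setting

Having observed $\mathcal D$, maxGEC queries an example $x$ that maximizes $\epsilon_{p_{\mathcal D}}(x)$. The following is the main theorem [1, Theorem 4].

**Theorem 2.** *Let $k\ge1$, and let $\pi^{\mathrm{maxGEC}}\in\Pi_k$ follow maxGEC. For every $\pi^*\in\Pi_k$,*

$$V(\pi^{\mathrm{maxGEC}})\ge\gamma_k\,V(\pi^*).$$

The proof rests on a comparison between a whole policy and one query. Call an example *least confident* under $p$ if it minimizes $\max_y p[y;x]$ over $x\in X$.

**Lemma 1.** *Let $k\ge2$, and let $z$ be least confident under $p$. Then $V_p(\pi)\le k\,\epsilon_p(z)$ for every $\pi\in\Pi_k$.*

*Proof.* Let $m(x)$ be a most probable label of $x$, and let $t=\mathbb P[Y(z)\ne m(z)]$. By the choice of $z$, we have $\mathbb P[Y(x)\ne m(x)]\le t$ for every $x$.

Since $\sum_y p[y;z]^2\le\max_y p[y;z]=1-t$, we have $\epsilon_p(z)\ge t$. This settles the case $kt\ge1$, because $V_p(\pi)\le1$.

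If $kt<1$, consider the path that the labeling $m$ follows in $\pi$. It contains $k$ examples, so by the union bound $Y$ follows it with probability at least $1-kt$. Keeping only this path in (1) and using $k\ge2$, we get

$$V_p(\pi)\le1-(1-kt)^2=kt(2-kt)\le k\cdot2t(1-t).$$

Finally, $2t(1-t)$ is the probability that exactly one of $Y(z),Y'(z)$ equals $m(z)$, so it is at most $\epsilon_p(z)$. $\square$

*Proof of Theorem 2.* For $k=1$, maxGEC is optimal by definition. Let $k\ge2$, draw $Y,Y'$ independently from $p_0$, and let $v_i$ be the probability that the first $i$ levels of $\pi^{\mathrm{maxGEC}}$ separate them.

Fix $i<k$. Let $\rho$ range over the paths of positive probability through these $i$ levels. Let $E_\rho$ be the event that both labelings follow $\rho$, and let $q_\rho$ be the query that maxGEC makes next. Given $E_\rho$, the labelings are independent with distribution $p_\rho$. Therefore

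$$
\begin{aligned}
V(\pi^*)&\le v_i+\sum_\rho\mathbb P[E_\rho]\,V_{p_\rho}(\pi^*)\\
&\le v_i+k\sum_\rho\mathbb P[E_\rho]\,\epsilon_{p_\rho}(q_\rho)\\
&=v_i+k\,(v_{i+1}-v_i).
\end{aligned}
$$

The first line holds because either the first $i$ levels separate the pair or some $E_\rho$ occurs. The second uses Lemma 1 for $p_\rho$ and the maximality of $\epsilon_{p_\rho}(q_\rho)$. The third holds because the sum is the probability that the pair is first separated by query $i+1$. Apply (2) with $c=1/k$ and $\ell=k$. $\square$

Because Lemma 1 names a good query, it also covers the policy $\pi^{\mathrm{LC}}\in\Pi_k$ that always queries a least confident example under the current posterior.

**Corollary 1.** *For every $k\ge1$ and $\pi^*\in\Pi_k$, we have $V(\pi^{\mathrm{LC}})\ge(1-1/e)\,V(\pi^*)$.*

*Proof.* For $k\ge2$, repeat the proof of Theorem 2, applying Lemma 1 with $z=q_\rho$. For $k=1$, take $z$ and $t$ as in the proof of Lemma 1 with $p=p_0$. The bounds $\epsilon_{p_0}(z)\ge t$ and $\epsilon_{p_0}(z)\ge2t(1-t)$ give

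$$V(\pi^*)\le1-(1-t)^2=t+t(1-t)\le\tfrac32\,\epsilon_{p_0}(z),$$

and $2/3>1-1/e$. $\square$

### 3.3 The Batch Setting

A batch policy queries $k$ batches of $s$ examples, where $ks\le|X|$, and sees the labels only at the end of each batch. It is thus a member of $\Pi_{ks}$. Batch maxGEC, denoted $\pi_b^{\mathrm{maxGEC}}$, builds each batch by $s$ steps of rule (3) under the current posterior.

**Theorem 3.** *Let $k,s\ge1$. For every policy $\pi^*$ with $k$ batches of size $s$,*

$$V(\pi_b^{\mathrm{maxGEC}})\ge\gamma_{ks}\,V(\pi^*).$$

*If $k\ge2$, this holds for every $\pi^*\in\Pi_{ks}$.*

This implies [1, Theorem 5], whose constant is $1-e^{-(e-1)/e}\approx0.469$. That constant comes from losing one factor within each batch and another across batches. We avoid the double loss by comparing each greedy batch directly with the path that the most probable labels follow in $\pi^*$. The full proof is in the supplementary material below.

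## 4 Related Work

Theorems 1 and 2, the objective, and the passage from probabilistic hypotheses to a distribution on labelings are due to Cuong et al. [1]. Recurrence (2) comes from Nemhauser, Wolsey and Fisher [3]. Golovin and Krause [2] carried it over to policies by running the competitor after a truncated greedy policy, and our conditioning on $E_\rho$ is a form of that step. Our simplification lies in how the competitor is then bounded.

The closest precedent for the inequality in Lemma 1 is due to Dasgupta [4], with an extension to several labels by Guillory and Bilmes [5]. For trees that identify the hypothesis, they bound the best one-query gain from below in terms of collision probability and expected cost. Their proof establishes diminishing returns by elementary algebra and then inducts over the tree, so it has the same two stages as the route through [2]. Lemma 1 needs neither stage.

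The individual devices we use are older. Majority labels are a standard tool in query learning [6]. A union bound along the path of a hypothesis of mass greater than $1/2$ appears in [5], where the resulting estimate for the greedy query loses a factor of two. Separated pairs underlie the EC² objective [7]. Szyfelbein [8] recently combined heavy paths with pair counting to simplify logarithmic approximations for optimal decision trees. What we add is the observation that, for budgeted Gibbs error, a single path gives the factor $1/k$ with no loss.

Cuong, Lee and Ye [9] proved that least confidence is near-optimal for *worst-case* version space reduction, whereas Corollary 1 concerns the average case. The batch analysis of [1] builds on Chen and Krause [10]. For general adaptive submodular objectives, Esfandiari, Karbasi and Mirrokni [11] showed that a bounded number of batches cannot guarantee a constant fraction of the fully adaptive optimum. The second part of Theorem 3 therefore depends on the particular form of the Gibbs error. We are not aware of earlier statements of Corollary 1 or of Theorem 3 with this constant.

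## 5 Conclusion

The near-optimality of maxGEC follows from a union bound on one path of the competing policy, followed by the greedy recurrence. The argument covers every prior, every finite label set and every budget. The same path gives the factor $1-1/e$ for least confidence and for batch maxGEC.

---

# Supplementary Material

## A Proof of Theorem 3

For $k=1$, the claim is Theorem 1 with budget $s$. Assume from now on that $k\ge2$, and put

$$n=ks,\qquad c=1-(1-1/n)^s.$$

Bernoulli's inequality gives $c\le s/n\le1/2$. We first show that one batch earns a fraction $c$ of the value of any policy, and then iterate over the batches.

### A.1 The Value of One Greedy Batch

**Lemma 2.** *Let $p$ be any distribution on labelings, and let $S_0,\dots,S_s$ be given by (3). Then $\epsilon_p(S_s)\ge c\,V_p(\pi)$ for every $\pi\in\Pi_n$.*

*Proof.* Write $\epsilon=\epsilon_p$, $W=V_p(\pi)$ and $b=\sqrt{1-W}$. By (1), every path of $\pi$ has probability at most $b$. Since $c\le1/2$, we may assume that $\epsilon(S_s)<W/2$.

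Let $m(x)$ be a most probable label of $x$, and put $a(R)=\mathbb P[Y(R)=m(R)]$ for $R\subseteq X$. If exactly one of $Y,Y'$ agrees with $m$ on $R$, then $R$ separates them. Hence

$$\epsilon(R)\ge2a(R)\bigl(1-a(R)\bigr). \tag{4}$$

We claim that

$$\epsilon(R)<W/2\quad\Longrightarrow\quad 2a(R)>1+b. \tag{5}$$

The hypothesis gives $\max_{\mathbf y}p[\mathbf y;R]\ge1-\epsilon(R)>1/2$. A labeling attaining this maximum gives each $x\in R$ a label of probability greater than $1/2$, so it equals $m(R)$. Thus $2a(R)-1>0$. By (4),

$$(2a(R)-1)^2\ge1-2\epsilon(R)>1-W=b^2,$$

which proves (5).

Now fix $j<s$ and write $S=S_j$. Let $M$ be the set of $n$ examples on the path that $m$ follows in $\pi$. Then $a(S\cup M)\le a(M)\le b$, so the union bound gives

$$a(S)-b\le a(S)-a(S\cup M)\le\sum_{x\in M}\bigl(a(S)-a(S\cup\{x\})\bigr).$$

Choose $x\in M$ with the largest summand, and put $R=S\cup\{x\}$. Then $a(S)-a(R)\ge(a(S)-b)/n$. Moreover,

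$$\epsilon(S)\le\epsilon(R)\le\epsilon(S_{j+1})\le\epsilon(S_s)<W/2,$$

so (5) applies to both $S$ and $R$.

Suppose that one of $Y,Y'$ agrees with $m$ on $R$, while the other agrees with $m$ on $S$ but not at $x$. Then $R$ separates them and $S$ does not. Consequently,

$$\epsilon(S_{j+1})-\epsilon(S)\ge\epsilon(R)-\epsilon(S)\ge2a(R)\bigl(a(S)-a(R)\bigr)\ge\frac{(1+b)(a(S)-b)}{n}.$$

By (4) and (5), we also have $\epsilon(S)\ge(1+b)(1-a(S))$. Combining the two bounds gives

$$\epsilon(S_j)+n\bigl(\epsilon(S_{j+1})-\epsilon(S_j)\bigr)\ge(1+b)(1-b)=W.$$

Applying (2) for $s$ steps at rate $1/n$ yields $\epsilon(S_s)\ge cW$. $\square$

### A.2 Iterating over the Batches

Let $\pi^*\in\Pi_n$, and draw $Y,Y'$ independently from $p_0$. Let $v_i$ be the probability that the first $i$ batches of $\pi_b^{\mathrm{maxGEC}}$ separate them.

Fix $i<k$. For each path $\rho$ of positive probability through these batches, let $E_\rho$ be the event that both labelings follow $\rho$, and let $B_\rho$ be the next batch. Conditioning as in the proof of Theorem 2 and applying Lemma 2 to $p_\rho$, we obtain

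$$v_{i+1}-v_i=\sum_\rho\mathbb P[E_\rho]\,\epsilon_{p_\rho}(B_\rho)\ge c\sum_\rho\mathbb P[E_\rho]\,V_{p_\rho}(\pi^*)\ge c\,\bigl(V(\pi^*)-v_i\bigr).$$

By (2),

$$V(\pi_b^{\mathrm{maxGEC}})=v_k\ge\bigl(1-(1-c)^k\bigr)V(\pi^*)=\gamma_{ks}\,V(\pi^*).\qquad\square$$
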